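# A Lax type theorem for the Cartesian decomposition and a Pythagorean theorem for matrices with semidefinite Cartesian parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fan–Hoffman inequality, extended to dual quaternion matrices by Ling, Qi and Yan, compares the singular values of a matrix with the eigenvalues of its Hermitian part. In this paper, we study the exact relation between the singular values and both parts of the Cartesian decomposition. For a complex matrix $A=H+\mathrm iK$ with $H,K$ positive semidefinite, we prove that $A^*A=UH^2U^*+VK^2V^*$ for some unitary $U,V$, and that Horn's inequalities for the squares characterize the possible singular values. For arbitrary square complex or quaternion matrices, we characterize the singular values of all real combinations of $A$ and $A^*$ by a Lax type theorem. In the generic case we also determine the possible signs of the eigenvalues of the parts. It follows that every square quaternion matrix shares all these singular values, and the eigenvalues of its Hermitian part, with a complex matrix of the same order. We extend the Pythagorean identity to dual complex matrices with semidefinite parts, the necessity of Horn's inequalities to semidefinite dual quaternion pairs, and the reduction to complex entries to dual quaternion matrices with generic standard part.

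## 1 Introduction

Matrices over the dual quaternions arise when many rigid bodies are modelled at once, as in formation control [16]. Qi and Luo [17] established their spectral and singular value decompositions. Ling, Qi and Yan [13] then proved a minimax principle and deduced the dual quaternion form of the Fan–Hoffman inequality [6],
$$\lambda_k\big((A+A^*)/2\big)\le\sigma_k(A).$$

This inequality sees only one half of the matrix. Write a complex matrix as $A=H+\mathrm iK$ with $H,K$ Hermitian. *Which singular values $\sigma$ can $A$ have, if $H$ and $K$ have prescribed eigenvalues $\alpha$ and $\beta$?* Relations among these three lists were studied by Queiró and Duarte [18], Ando and Bhatia [1], and Cheng, Horn and Li [5]. Majorization and norm inequalities under positivity assumptions were obtained by Bhatia and Kittaneh [2] and Bhatia and Zhan [3]. To our knowledge, necessary and sufficient conditions for general order were not known, even for positive semidefinite $H$ and $K$.

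This paper has three main results.

1. For $\alpha,\beta\ge0$, the triple $(\alpha,\beta,\sigma)$ occurs if and only if $(\alpha^2,\beta^2,\sigma^2)$ satisfies Horn's conditions for a sum of Hermitian matrices (Theorem 5.3). Moreover, for positive semidefinite $H,K$, one pair of unitary matrices makes the squared singular values of $xH+\mathrm iyK$ equal to the eigenvalues of $x^2UH^2U^*+y^2VK^2V^*$ for all real $x,y$ (Theorem 5.2).
2. For any square complex or quaternion matrix, the squared singular values of the real combinations of $A$ and $A^*$ are the roots of one ternary form. Every form satisfying the evident root condition occurs (Theorem 4.2). For a generic form, the possible signs of $\alpha$ and $\beta$ are determined by the arcs of its real curve (Theorem 4.1).
3. For these singular values and the eigenvalues of the Hermitian part, quaternion matrices give exactly the same possibilities as complex matrices of the same order (Theorem 4.3).

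For indefinite parts, our criterion is the existence of a curve, not a list of inequalities. Example 5.4 shows that linear inequalities in the squares cannot describe the general case.

The starting point is to regard the square of the dual unit as a variable. If $\epsilon$ is central and $\epsilon^2=t$, the characteristic polynomial of $(H+\epsilon K)(H-\epsilon K)$ is a polynomial in $t$. At $t=-1$ it gives the squared singular values of $A$, and $t=0$ is the dual case. For $t>0$ it belongs to a product of two Hermitian matrices, and there the signs of their eigenvalues become visible.

Our construction adapts the scaled trace forms that Hanselka [8], following Bender, used to prove the Helton–Vinnikov theorem [9]. The closest representation theorem is that of Pasley Simon and Vinzant [15] for invariant hyperbolic curves. For the group of order four, it yields pencils $xP+\mathrm iyQ$ with $P,Q$ real but not necessarily symmetric, and so does not give a Cartesian decomposition. The link between hyperbolic curves and Horn's problem is due to Speyer [19]. A different Pythagorean theorem, for the blocks of a partitioned matrix, was proved by Bourin and Lee [4].

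Section 2 collects preliminaries. In Section 3, we introduce the Cartesian form and derive a sign rule. In Section 4, we construct matrices with a prescribed form. Section 5 treats semidefinite parts, Section 6 treats dual matrices, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Quaternion matrices and dual matrices

Denote the quaternions by $\mathbb Q$ and the dual quaternions by $\mathbb{DQ}$. For a square matrix $A$, put $H=(A+A^*)/2$ and $S=(A-A^*)/2$. When $A$ is complex, we write $S=\mathrm iK$. We use $\|\cdot\|$ for the Frobenius norm, and square lists entrywise.

The complex adjoint $\chi:\mathbb Q^{n\times n}\to\mathbb C^{2n\times2n}$ is a homomorphism of real algebras that preserves conjugate transposes. It doubles the multiplicities of singular values, and of eigenvalues of Hermitian matrices [23].

A dual matrix is $A=A_{\rm st}+A_{\rm I}\epsilon$, where $\epsilon$ is central, $\epsilon^2=0$ and $A^*=A_{\rm st}^*+A_{\rm I}^*\epsilon$. Dual numbers are ordered lexicographically. Eigenvalues of Hermitian dual matrices and singular values are defined by the unitary decompositions in [16, 17].

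**Proposition 2.1.** *If $\mu_{\rm st}+\mu_{\rm I}\epsilon$ is the $k$th largest singular value of $A\in\mathbb{DQ}^{n\times n}$, then that of $A_{\rm st}+tA_{\rm I}$ is $\mu_{\rm st}+t\mu_{\rm I}+O(t^2)$ as $t\downarrow0$. The same holds for eigenvalues if $A$ is Hermitian. If $A$ is positive semidefinite, there are positive semidefinite matrices $A(t)=A_{\rm st}+tA_{\rm I}+O(t^2)$ for small $t>0$.*

*Proof.* A dual unitary matrix has the form $U_0(I+\Theta\epsilon)$ with $U_0$ unitary and $\Theta$ skew-Hermitian. In the decomposition of $A$, replace each such factor by $U_0e^{t\Theta}$, and replace $\epsilon$ by $t$ in the diagonal factor. For small $t>0$, the diagonal entries keep their order and signs. The resulting matrix is $A_{\rm st}+tA_{\rm I}+O(t^2)$, and Weyl's perturbation bound applies. ∎

### 2.2 Horn inequalities and hyperbolic forms

Associate to $I=\{i_1<\dots<i_r\}\subset\{1,\dots,n\}$ the partition $\pi(I)=(i_r-r,\dots,i_1-1)$. Let $T^n_r$ consist of the triples $(I,J,L)$ of $r$-element subsets for which the Littlewood–Richardson coefficient $c^{\pi(L)}_{\pi(I)\pi(J)}$ is nonzero.

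**Theorem 2.2** ([10, 11]; see [7]). *Nonincreasing real $n$-tuples $u,v,w$ are the eigenvalues of complex Hermitian matrices $X$, $Y$, $X+Y$ if and only if $\sum w_j=\sum u_j+\sum v_j$ and*
$$\sum_{j\in L}w_j\le\sum_{j\in I}u_j+\sum_{j\in J}v_j\qquad\text{for }(I,J,L)\in T^n_r,\ 1\le r<n.$$

Let $\mathcal F_n$ be the affine space of real forms $p(z,a,b)$ of degree $n$ in which $z^n$ has coefficient one. The *roots of $p$ at $(a,b)$* are the roots of $p(\cdot,a,b)$. We call $p$ *hyperbolic* if they are real for all real $a,b$. The next theorem settled the Lax conjecture.

**Theorem 2.3** ([9, 12]). *Every hyperbolic $p\in\mathcal F_n$ equals $\det(zI-aX-bY)$ for some real symmetric $n\times n$ matrices $X,Y$.*

### 2.3 Real algebraic curves

**Theorem 2.4** (Witt [21, 22]). *Let $C$ be a smooth, geometrically irreducible, projective real curve with function field $F$.*

*(a) A nonsingular diagonal quadratic form over $F$ in at least three variables has a nontrivial zero if it is indefinite at all but finitely many points of $C(\mathbb R)$.*

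*(b) A locally constant function with values $\pm1$, defined on $C(\mathbb R)$ minus a finite set, agrees outside a finite set with the sign of an element of $F$.*

We also use two standard facts. Let $\Gamma$ be a compact Riemann surface of genus $g$ with function field $E$. Let $y:\Gamma\to\mathbb P^1$ have degree $n$, ramification divisor $R$ and polar divisor $D_\infty$. Then $\deg R=2g-2+2n$. Since $R$ is the different, the trace $\operatorname{Tr}:E\to\mathbb C(y)$ satisfies
$$\operatorname{div}e\ge-R-mD_\infty\quad\Longrightarrow\quad\operatorname{Tr}e\text{ is a polynomial of degree at most }m.\tag{1}$$

## 3 The Cartesian form of a quaternion matrix

**Definition 3.1.** A form $p\in\mathcal F_n$ is *admissible* if its roots are real and nonnegative whenever $a,b\ge0$. It is *regular* if the complex projective curve $C=\{p=0\}$ is smooth, avoids the three coordinate points, and meets each coordinate line in $n$ distinct points.

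The regular forms constitute a nonempty Zariski open subset of $\mathcal F_n$.

**Proposition 3.2.** *For $A\in\mathbb Q^{n\times n}$ there is a unique $p_A\in\mathcal F_n$ such that*
$$p_A(z,x^2,y^2)=\prod_{j=1}^n\big(z-\sigma_j(xH+yS)^2\big)\qquad(x,y\in\mathbb R).$$
*This form is admissible, and the map $A\mapsto p_A$ is real polynomial and proper. For complex $A$,*
$$p_A(z,x^2,-y^2)=\det\big(zI-(xH+yK)(xH-yK)\big).\tag{2}$$

*Proof.* Let $B=xH+yS$. The power sum $\sum_j\sigma_j(B)^{2k}=\operatorname{Re}\operatorname{tr}(BB^*)^k$ is a form of degree $2k$ in $x,y$. Changing the sign of $y$ replaces $B$ by $B^*$, so this form is even in $y$, and hence in $x$. Newton's identities now give $p_A$ and its polynomial dependence on $A$. Uniqueness and admissibility are clear. The roots at $(1,1)$ have sum $\|A\|^2$, which gives properness. For complex $A$, substitute $-\mathrm iy$ for $y$ in the polynomial identity $p_A(z,x^2,y^2)=\det(zI-(xH+\mathrm iyK)(xH-\mathrm iyK))$. ∎

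We call $p_A$ the *Cartesian form* of $A$. Its roots at $(1,0)$, $(0,1)$ and $(1,1)$ are the squared singular values of $H$, $S$ and $A$.

**Lemma 3.3.** *(a) A regular admissible form has simple positive roots at every nonzero $(a,b)\ge0$. If it is also hyperbolic, its roots are simple at every nonzero real $(a,b)$.*

*(b) Every admissible form is a limit of regular admissible forms. If it is hyperbolic, these can be chosen hyperbolic.*

*Proof.* (a) For $ab=0$ this follows from the definition, so let $a=1$ and $b_0\neq0$. At a real root $z_0$ of multiplicity $m\ge2$, smoothness gives a local equation $b-b_0=c(z-z_0)^m+\cdots$ with $c\ne0$. There are then nonreal roots for $b$ arbitrarily close to $b_0$. This proves both simplicity statements. If a root vanished at some $b_0>0$, it would have a local minimum there, and $C$ would be tangent to $z=0$.

(b) We use Nuij's operators [14]. For real $c\ne0$, the map $q\mapsto q-cq'$ preserves real-rootedness, lowers the multiplicity of each root by one, and creates only simple new roots. For $c>0$, the new roots exceed the smallest root of $q$. These facts follow from the partial fraction expansion of $q'/q$.

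Hence, for $\eta>0$, the form $(1-\eta a\partial_z)^n(1-\eta b\partial_z)^np$ has simple positive roots at every nonzero $(a,b)\ge0$. If $p$ is hyperbolic, it has simple real roots at every nonzero real $(a,b)$. Both conditions are open, so we may perturb to a regular form and let $\eta\to0$. ∎

Let $p$ be regular and admissible. A root $u$ at $(1,0)$ gives a point $(u:1:0)$ of $C$, and a root $v$ at $(0,1)$ gives a point $(v:0:1)$. These $2n$ points are the boundary of the compact one-dimensional manifold $C(\mathbb R)\cap\{ab\le0\}$. This manifold therefore consists of $n$ disjoint arcs and possibly some circles.

**Definition 3.4.** Two of these roots are *linked* if their points are the ends of an arc that does not meet $z=0$.

Each root is linked to at most one other. A root at $(1,0)$ is never linked to a root at $(0,1)$, since on an arc joining them, $z/a$ is positive near the first end and negative near the second.

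From now on, we write $f(z,t)=p(z,1,-t)$. By regularity, the affine curve $f(z,y^2)=0$ is smooth.

**Proposition 3.5.** *Let $A\in\mathbb Q^{n\times n}$ have a regular Cartesian form $p$, and let $\alpha_1,\dots,\alpha_n$ be the eigenvalues of $H$. If $\alpha_j^2$ and $\alpha_l^2$ are linked, then $\alpha_j\alpha_l<0$. If $A$ is complex, the same holds for the eigenvalues of $K$.*

*Proof.* For real $s,y$, consider the Hermitian matrix
$$N(s,y)=\begin{bmatrix}H+sI&yS\\-yS&H-sI\end{bmatrix}.$$
For complex $A$ it is unitarily similar to $\begin{bmatrix}H+yK&sI\\sI&H-yK\end{bmatrix}$, whose determinant is $(-1)^nf(s^2,y^2)$ by (2). Applying this to $\chi(A)$, whose Cartesian form is $p^2$, we get in general
$$\det\chi(N(s,y))=f(s^2,y^2)^2.$$

Lift the linking arc by $s=\sqrt z>0$ and $y=\sqrt t\ge0$. The gradient of $f(s^2,y^2)$ is nonzero along the lift, so the determinant vanishes there to order exactly two. The corank of $\chi(N)$ is positive, even and at most this order. Thus $N$ has corank one along the lift, and its number of negative eigenvalues is constant.

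At $y=0$ this number is $n+\#\{k:\alpha_k<-s\}-\#\{k:\alpha_k\ge s\}$. Suppose $|\alpha_j|>|\alpha_l|$. Comparing the two ends gives
$$\#\{k:|\alpha_l|\le\alpha_k<|\alpha_j|\}=\#\{k:-|\alpha_j|\le\alpha_k<-|\alpha_l|\}.\tag{3}$$

In the $(z,t)$-plane, the arc and the segment joining its ends bound a region contained in $z>0$, $t\ge0$. An arc starting at an interior point of the segment cannot leave this region. Hence the roots strictly between $\alpha_l^2$ and $\alpha_j^2$ are linked in pairs. By induction on the number of intermediate roots, half of the corresponding eigenvalues are positive. Equation (3) now says that $\alpha_l>0$ if and only if $\alpha_j<0$.

For complex $A$, apply this result to $K+\mathrm iH$, whose Cartesian form is $p(z,b,a)$. ∎

## 4 Matrices with a prescribed Cartesian form

We now show that this sign rule is the only obstruction.

**Theorem 4.1.** *Let $p\in\mathcal F_n$ be regular and admissible. Let $\alpha,\beta\in\mathbb R^n$ be such that $\alpha^2$ and $\beta^2$ are its roots at $(1,0)$ and $(0,1)$. The following statements are equivalent.*

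*(a) There are complex Hermitian matrices $H,K$ with eigenvalues $\alpha,\beta$ such that $p_{H+\mathrm iK}=p$.*

*(b) Any two entries of $\alpha$ whose squares are linked have opposite signs, and likewise for $\beta$.*

*Proof.* Proposition 3.5 gives (a) $\Rightarrow$ (b). Assume (b).

Let $F=\mathbb R(z,t)$, with $f(z,t)=0$, be the function field of $C$. Let $E=F(\mathrm i,y)$, with $y^2=t$, and let $\Gamma$ be its Riemann surface. The function $t$ has $n$ simple zeros and $n$ simple poles on $C$. So $\Gamma$ is a connected double cover of $C$, branched exactly at these points.

Denote the points above $(\alpha_j^2:1:0)$ and $(\beta_j^2:0:1)$ by $P_j$ and $P_j'$. Local coordinates there are $y$ and $1/y$. The map $y$ has degree $n$, and $D_\infty=\sum P_j'$. Over finite $y$, its ramification divisor $R$ is the zero divisor of $f_z=\partial f/\partial z$.

The field $E$ has three commuting involutions over $F$:
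$$\tau:(\mathrm i,y)\mapsto(\mathrm i,-y),\qquad\rho:(\mathrm i,y)\mapsto(-\mathrm i,y),\qquad *=\tau\rho.$$
They act on points and divisors, and they preserve $R$ and $D_\infty$. By Lemma 3.3, the fixed set $\Gamma_*$ of $*$ is the entire preimage of $\mathrm i\mathbb R\cup\{\infty\}$ under $y$. It contains no ramification point of $y$ and no zero of $z$.

Let $\Omega$ be the set of points where $0<y<\infty$ and $z$ is real and nonzero. It projects homeomorphically onto $C(\mathbb R)\cap\{ab<0,\ z\ne0\}$. Each of the $2n$ points $P_j,P_j'$ is an end of one component of $\Omega$. Two of them are ends of the same component exactly when their roots are linked.

*Step 1: two auxiliary functions.* The product of the coefficients of
$$zc_0^2+ztc_1^2-\psi_0^2+t\psi_1^2$$
is $-z^2t^2$. So this form is indefinite at almost every real point, and Theorem 2.4(a) gives a nontrivial zero over $F$. Put $c=c_0+\mathrm iyc_1$ and $\psi=\psi_0+y\psi_1$. Then
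$$c^*=c,\qquad\psi^\rho=\psi,\qquad\psi\psi^\tau=z\,cc^\tau,\tag{4}$$
and consequently both $c$ and $\psi$ are nonzero.

At almost every point of $\Gamma_*$ we have $t<0$, $z>0$ and $cc^\tau=(\psi_0^2-t\psi_1^2)/z>0$. Thus $c$ has the sign of $c_0=(c+c^\tau)/2\in F$ there.

Multiplying $c$ and $\psi$ by the same nonzero element of $F$ preserves (4). By Theorem 2.4(b), we can arrange that, outside a finite set,
$$c>0\text{ on }\Gamma_*,\qquad\psi f_z\text{ has constant sign on each component of }\Omega.\tag{5}$$
These constant signs can be chosen independently. We choose them so that, on $\Omega$, the function $\psi$ has the sign of $\alpha_j$ near $P_j$ and that of $\beta_j$ near $P_j'$, for every unlinked root and for one root in each linked pair.

By (5), $c$ has even order at every point of $\Gamma_*$, and $\psi f_z$ has even order at every point of $\Omega$.

*Step 2: a divisor.* Put $\varphi=\psi/c$, so that $\varphi\varphi^\tau=z$. We construct a divisor $D$ with
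$$D+D^*=-\operatorname{div}c-R\tag{6}$$
such that $\Delta:=\operatorname{div}\varphi+D_\infty+D^\tau-D$ is effective.

For every $D$, we have $\Delta+\Delta^\tau=\operatorname{div}z+2D_\infty=:\Delta_0$. This is the zero divisor of $z$, and its coefficients are $0$ or $1$ by regularity. If (6) holds, then
$$\Delta=\operatorname{div}\psi+R+D_\infty+D^*+D^\tau,\tag{7}$$
so $\Delta$ is $\rho$-invariant. We define $D$ separately on each orbit of $\{1,\tau,\rho,*\}$. All fixed points of $\tau$ lie in $\Gamma_*$, so there are three cases.

- For $\omega\in\Gamma_*$, put $D(\omega)=-\frac12\operatorname{ord}_\omega c$. Here $\rho\omega=\tau\omega$ and $\Delta_0(\omega)=0$, so $\Delta(\omega)=0$.
- For an orbit $\{\omega,\tau\omega\}$ with $\rho\omega=\omega$ and $0<y(\omega)<\infty$, equation (6) leaves $d=D(\tau\omega)$ free. By (7), $\Delta(\omega)=\operatorname{ord}_\omega(\psi f_z)+2d$. Choose $d$ so that $\Delta(\omega)\in\{0,1\}$. If $\omega\in\Omega$, parity gives $\Delta(\omega)=\Delta(\tau\omega)=0$. Otherwise $z(\omega)=0$, and $\Delta(\tau\omega)=1-\Delta(\omega)\ge0$.
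- For an orbit of size four, choose $D(\omega)$ and $D(\tau\omega)$ so that $\Delta(\omega)=0$, and determine the other two coefficients by (6). Then $\Delta(\tau\omega)=\Delta_0(\omega)\ge0$, and $\rho$-invariance settles the remaining two points.

On all but finitely many orbits we can take $D=0$.

*Step 3: the matrices.* Let $\mathcal L$ consist of $0$ and the functions $e\in E$ with $\operatorname{div}e\ge D$. By (6), $-\deg D=g-1+n$. The Riemann–Roch theorem gives $\dim_{\mathbb C}\mathcal L\ge n$. Define
$$h(e,e')=\operatorname{Tr}(c\,e\,e'^*)\qquad(e,e'\in E).$$

By (1) and (6), $h$ takes constant values on $\mathcal L\times\mathcal L$, and it is a Hermitian form there. Evaluating at a general point $y_0\in\mathrm i\mathbb R$ gives
$$h(e,e)=\sum_{y(\omega)=y_0}c(\omega)|e(\omega)|^2>0\qquad(0\ne e\in\mathcal L).$$
Since $h$ is $\mathbb C(y)$-linear in its first argument, an orthonormal basis of $\mathcal L$ is independent over $\mathbb C(y)$. It therefore has exactly $n$ elements $e_1,\dots,e_n$, and it is a basis of $E$ over $\mathbb C(y)$.

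Define $Je=\varphi e^\tau$, and write $Je_l=\sum_kM_{kl}(y)e_k$. Then
$$M_{kl}=h(Je_l,e_k)=\operatorname{Tr}(\psi\,e_l^\tau e_k^*).\tag{8}$$
By (7), $\Delta\ge0$ and (1), this is a polynomial of degree at most one. Applying $\rho$ to (8) gives $M_{kl}^\rho=M_{lk}$. Hence $M(y)=H+yK$ with $H,K$ Hermitian.

The map $J^2$ is multiplication by $z$, and its matrix is $M(y)M(-y)$. Its characteristic polynomial is $f(\cdot,y^2)$, because $z$ generates $E$ over $\mathbb C(y)$. By (2), $p_{H+\mathrm iK}=p$.

*Step 4: the signs.* Put $d=D(P_j)$. Near $P_j$, write
$$e_k=y^d(\xi_{jk}+O(y)),\qquad c=(\mathrm iy)^{-2d}(\gamma_j+O(y)),\qquad\psi=y^{-2d}(\kappa_j+O(y)).$$
By (4) and (5), $\gamma_j>0$, $\kappa_j$ is real, and $\kappa_j^2=\alpha_j^2\gamma_j^2$. Let $\Xi=(\xi_{jk})$. Evaluating $h(e_l,e_k)$ and (8) at $y=0$ gives
$$I=\Xi^*\operatorname{diag}(\gamma_j)\,\Xi,\qquad H=\Xi^*\operatorname{diag}(\kappa_j)\,\Xi.$$
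So the eigenvalues of $H$ are $\kappa_j/\gamma_j=\pm\alpha_j$, and each has the sign of $\psi$ on $\Omega$ near $P_j$.

At $P_j'$, use the coordinate $1/y$ and replace $\psi$ by $\psi/y$. Since $-z/y^2\to\beta_j^2$ and $M(y)/y\to K$, the same computation applies to $K$.

By Step 1, the signs are correct for every unlinked root and for one root in each linked pair. By Proposition 3.5 and (b), they are also correct for the other root. ∎

We obtain a Lax type theorem with no regularity assumption.

**Theorem 4.2.** *For $p\in\mathcal F_n$, the following statements are equivalent.*

*(a) The form $p$ is admissible.*

*(b) $p=p_A$ for some $A\in\mathbb C^{n\times n}$.*

*(c) $p=p_A$ for some $A\in\mathbb Q^{n\times n}$.*

*Proof.* Only (a) $\Rightarrow$ (b) needs proof. If $p$ is regular, signs satisfying Theorem 4.1(b) exist, because the linked pairs are disjoint. The general case follows from Lemma 3.3(b) and properness. ∎

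By Theorem 4.1, the matrices with regular Cartesian form constitute a nonempty Zariski open subset of $\mathbb C^{n\times n}$, and also of $\mathbb Q^{n\times n}$, both regarded as real spaces. In particular, they are dense.

**Theorem 4.3.** *For every $A\in\mathbb Q^{n\times n}$ there is $B\in\mathbb C^{n\times n}$ such that $uA+vA^*$ and $uB+vB^*$ have the same singular values for all real $u,v$, and the Hermitian parts of $A$ and $B$ have the same eigenvalues.*

*Proof.* Suppose first that $p_A$ is regular. By Proposition 3.5, the eigenvalues $\alpha$ of $H$ satisfy the sign rule. Choose $\beta$ satisfying it too. Theorem 4.1 gives $B$ with $p_B=p_A$ and the required eigenvalues. For general $A$, approximate by matrices with regular form and pass to a convergent subsequence of the matrices $B$. ∎

The same density and compactness argument gives the following answer to the question in the introduction.

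**Corollary 4.4.** *Nonnegative $n$-tuples $\alpha,\beta,\sigma$ are the singular values of $H,S,A$ for a complex, or equivalently a quaternion, matrix $A$ if and only if some admissible form has roots $\alpha^2,\beta^2,\sigma^2$ at $(1,0),(0,1),(1,1)$. For complex $A$, the set of triples $(\lambda(H),\lambda(K),\sigma(A))$ is the closure of the set of triples for which a regular such form exists and Theorem 4.1(b) holds.*

## 5 Pythagorean theorem and Horn inequalities for matrices with semidefinite parts

**Theorem 5.1.** *For $p\in\mathcal F_n$, the following statements are equivalent.*

*(a) The form $p$ is admissible and hyperbolic.*

*(b) $p=p_{H+\mathrm iK}$ for some positive semidefinite $H,K\in\mathbb C^{n\times n}$.*

*(c) $p=\det(zI-aX-bY)$ for some positive semidefinite $X,Y\in\mathbb C^{n\times n}$.*

*If they hold, then $p=p_{H+\mathrm iK}$ can also be achieved with any prescribed signs of the nonzero eigenvalues of $H$ and $K$.*

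*Proof.* The equivalence of (a) and (c) follows from Theorem 2.3.

Assume (b). For $x,y\ge0$, the matrix $(xH+yK)(xH-yK)$ is a product of a positive semidefinite matrix and a Hermitian matrix, so its eigenvalues are real. By (2), the roots of $p$ are real for $a\ge0\ge b$. Admissibility and homogeneity cover the other quadrants. This proves (a).

Assume (a), and let $p$ be regular. By Lemma 3.3(a), its roots at $(\cos\theta,-\sin\theta)$ are real and simple for $0\le\theta\le\pi/2$. Each arc therefore joins a root at $(1,0)$ to a root at $(0,1)$. No roots are linked, so Theorem 4.1 realizes every choice of signs. Lemma 3.3(b) and properness extend this to all $p$ satisfying (a). Positive signs give (b). ∎

In (c), the matrices $X$ and $Y$ have the eigenvalues of $H^2$ and $K^2$. After one common unitary similarity, we obtain the following theorem.

**Theorem 5.2.** *Let $H,K\in\mathbb C^{n\times n}$ be positive semidefinite, and let $A=H+\mathrm iK$. There are unitary matrices $U,V$ such that*
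$$A^*A=UH^2U^*+VK^2V^*$$
*and, for all real $x,y$ and all $j$,*
$$\sigma_j(xH+\mathrm iyK)^2=\lambda_j\big(x^2UH^2U^*+y^2VK^2V^*\big).$$

**Theorem 5.3.** *Let $\alpha,\beta,\sigma$ be nonincreasing nonnegative $n$-tuples. There are complex Hermitian matrices $H,K$ with eigenvalues $\alpha,\beta$ such that $H+\mathrm iK$ has singular values $\sigma$ if and only if*
$$\sum_{j=1}^n\sigma_j^2=\sum_{j=1}^n(\alpha_j^2+\beta_j^2),\qquad\sum_{j\in L}\sigma_j^2\le\sum_{j\in I}\alpha_j^2+\sum_{j\in J}\beta_j^2\tag{9}$$
*for all $(I,J,L)\in T_r^n$, $1\le r<n$. Conditions (9) remain sufficient if the eigenvalues are prescribed as $\pm\alpha_j$ and $\pm\beta_j$ with arbitrary signs.*

*Proof.* Necessity follows from Theorems 5.2 and 2.2. If (9) holds, Theorem 2.2 gives $X,Y,X+Y$ with eigenvalues $\alpha^2,\beta^2,\sigma^2$. Apply Theorem 5.1 to $\det(zI-aX-bY)$. ∎

**Example 5.4.** Let $H=\operatorname{diag}(1,-1)$ and $K=\frac12\begin{bmatrix}1&1\\1&1\end{bmatrix}$. The squared singular values of $H$, $K$ and $A$ are
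$$(1,1),\qquad(1,0),\qquad\Big(\tfrac{3+\sqrt5}2,\tfrac{3-\sqrt5}2\Big).$$
Since $\sigma_1^2>2$, Theorem 5.2 fails when one part is indefinite.

The matrix $\operatorname{diag}(\sqrt2+\mathrm i,0)$ gives the triple $(2,0),(1,0),(3,0)$. A matrix realizing the average of the two triples would have $\det K=0$, $|\det H|^2=3/4$ and $|\det A|^2=(11-3\sqrt5)/8<3/4$. This is impossible, since $\operatorname{Re}\det A=\det H-\det K$ in order two. So without semidefiniteness, the set of squared triples is not convex.

## 6 Cartesian decomposition of dual matrices

An identity involving unknown unitary matrices cannot simply be differentiated. To pass to dual matrices, we need a version of the Pythagorean identity that preserves invariant subspaces. For $\theta\in\{0,1\}$, put
$$T_\theta(H,K)=H^2+K^2+\mathrm i\theta(HK-KH).$$
Thus $T_1(H,K)=A^*A$ for $A=H+\mathrm iK$. The next proof uses the degree of a subspace relative to weighted flags, as in Klyachko [10] and Totaro [20]. It also gives a second proof of the equivalence in Theorem 5.3.

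**Lemma 6.1.** *Let $H,K\in\mathbb C^{n\times n}$ be positive semidefinite, let $\mathcal C$ be the algebra of matrices commuting with both, and let $\theta,\theta'\in\{0,1\}$. There are unitary $U,V,W$ commuting with $\mathcal C$ such that*
$$T_{\theta'}(UHU^*,VKV^*)=W\,T_\theta(H,K)\,W^*,$$
*and the commutant of $\{UHU^*,VKV^*\}$ is $\mathcal C$.*

*Proof.* Let $X$ be Hermitian with distinct eigenvalues $x_1>\dots>x_m$, and let $L_k$ be the sum of its first $k$ eigenspaces. For invertible $g$, let $g\cdot X$ be the Hermitian matrix with the same eigenvalues and with flag $(gL_k)$. It depends continuously on $g$. For a subspace $\mathcal V$, put
$$\deg_X\mathcal V=x_m\dim\mathcal V+\sum_{k<m}(x_k-x_{k+1})\dim(\mathcal V\cap L_k).$$

This is the sum of the list in which $x_k$ occurs $\dim(\mathcal V\cap L_k)-\dim(\mathcal V\cap L_{k-1})$ times. By the minimax principle, the eigenvalues of the compression $X_{\mathcal V}$ dominate this list term by term. Moreover, $\operatorname{tr}X_{\mathcal V}=\deg_X\mathcal V$ exactly when $\mathcal V$ is $X$-invariant. Indeed, orthogonal projections satisfy $\operatorname{tr}P_{\mathcal V}P_{L_k}\ge\dim(\mathcal V\cap L_k)$, with equality exactly when they commute.

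A positive semidefinite matrix and its square have the same flag. Also, $\|BP_{\mathcal V}\|\ge\|P_{\mathcal V}BP_{\mathcal V}\|$ for every $B$. Taking $B=H$, $K$ and $H+\mathrm iK$, we get for either value of $\theta$
$$\operatorname{tr}P_{\mathcal V}T_\theta(H,K)\ge\operatorname{tr}H_{\mathcal V}^2+\operatorname{tr}K_{\mathcal V}^2\ge\deg_{H^2}\mathcal V+\deg_{K^2}\mathcal V.$$
Hence, for any positive semidefinite $H,K$ and any Hermitian $Z$,
$$\operatorname{tr}P_{\mathcal V}\big(T_\theta(H,K)+Z\big)\ge\deg\mathcal V:=\deg_{H^2}\mathcal V+\deg_{K^2}\mathcal V+\deg_Z\mathcal V,\tag{10}$$
with equality exactly when $\mathcal V$ is invariant under $H$, $K$ and $Z$.

Take $Z=-T_\theta(H,K)$. Then $\deg\mathcal V\le0$, with equality exactly for the common invariant subspaces of $H$ and $K$.

Suppose first that $(H,K)$ is irreducible. The case $n=1$ is trivial, so let $n>1$. Define a continuous map from the traceless Hermitian matrices to themselves by
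$$\mu(\xi)=T_{\theta'}(e^\xi\cdot H,\,e^\xi\cdot K)+e^\xi\cdot Z.$$
We claim that $\operatorname{tr}\xi\mu(\xi)>0$ when $\|\xi\|$ is large. Otherwise, take a violating sequence with $\|\xi_\nu\|\to\infty$. We may assume that $\xi_\nu/\|\xi_\nu\|\to\xi_\infty$ and that the three transformed matrices converge. Denote the limiting degree and value of $\mu$ by $\deg_\infty$ and $\mu_\infty$.

Let $\mathcal V$ be a proper nonzero sum of leading eigenspaces of $\xi_\infty$. The corresponding spectral subspaces of $\xi_\nu$ converge to $\mathcal V$, and the spectral gaps tend to infinity. Let $L$ belong to one of the three flags, and let $L'$ be a complement of $L\cap\mathcal V^\perp$ in $L$. Projection onto $\mathcal V$ is bounded below on $L'$, so every limit of $e^{\xi_\nu}L'$ lies in $\mathcal V$. Therefore
$$\dim\big(\mathcal V\cap\lim e^{\xi_\nu}L\big)\ge\dim L-\dim(L\cap\mathcal V^\perp).$$
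It follows that $\deg_\infty\mathcal V\ge\deg\mathbb C^n-\deg\mathcal V^\perp>0$. By (10), $\operatorname{tr}P_{\mathcal V}\mu_\infty>0$. But $\xi_\infty$ is a scalar matrix plus a nonempty positive combination of these projections. So $\operatorname{tr}\xi_\infty\mu_\infty>0$, a contradiction.

By Brouwer's theorem, $\mu$ has a zero $\xi$. With $g=e^\xi$, we have $T_{\theta'}(g\cdot H,g\cdot K)=-g\cdot Z$.

In general, decompose $(H,K)=\bigoplus_j(H_j,K_j)\otimes I_{m_j}$ into inequivalent irreducible pairs, and take $g=\bigoplus_jg_j\otimes I_{m_j}$. The same equation holds. Unitary matrices carrying $H,K,Z$ to $g\cdot H,g\cdot K,g\cdot Z$ can be chosen in this block form, so they commute with $\mathcal C$, as does $g$.

By (10), the common invariant subspaces of the new pair are those of degree zero for the new flags. These are the spaces $g\mathcal V$ with $P_{\mathcal V}\in\mathcal C$, and for them $g\mathcal V=\mathcal V$. Both commutants are spanned by their orthogonal projections, so they coincide. ∎

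**Theorem 6.2.** *Let $H,K$ be dual complex Hermitian matrices of order $n$.*

*(a) If $H_{\rm st},K_{\rm st}$ are positive semidefinite, there are dual complex unitary $U,V$ with*
$$(H+\mathrm iK)^*(H+\mathrm iK)=UH^2U^*+VK^2V^*.$$

*(b) If $H_{\rm st},K_{\rm st}$ are positive definite, there are dual complex unitary $U,V$ such that $B=UHU^*+\mathrm iVKV^*$ satisfies $B^*B=H^2+K^2$.*

*Proof.* Take $(\theta,\theta')=(1,0)$ in (a) and $(0,1)$ in (b). Apply Lemma 6.1 to the standard parts, obtaining $\mathcal C,U_0,V_0,W_0$. Put $H'=U_0HU_0^*$ and $K'=V_0KV_0^*$, with standard parts $h$ and $k$. Then
$$W_0T_\theta(H,K)W_0^*-T_{\theta'}(H',K')=G\epsilon$$
for a Hermitian matrix $G$.

Every $\Phi\in\mathcal C$ commutes with the standard parts of $H,K,H',K'$. Thus $\operatorname{tr}\Phi[H,K]=\operatorname{tr}\Phi[H',K']=0$, including the infinitesimal parts. Since $\Phi$ also commutes with $U_0,V_0,W_0$, we get $\operatorname{tr}\Phi G=0$.

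Conjugate $H'$ and $K'$ by $I+\Theta_1\epsilon$ and $I+\Theta_2\epsilon$, with $\Theta_1,\Theta_2$ skew-Hermitian. This changes $T_{\theta'}(H',K')$ by $\Lambda(\Theta_1,\Theta_2)\epsilon$, where $\Lambda$ is a real linear map into the Hermitian matrices. It suffices to show that $G$ lies in the range of $\Lambda$, since conjugation by $W_0^*$ then finishes the proof. So let $\Phi$ be Hermitian and orthogonal to this range. We show that $\Phi\in\mathcal C$.

If $\theta'=0$, then $\Lambda=[\Theta_1,h^2]+[\Theta_2,k^2]$. Hence $\Phi$ commutes with $h^2$ and $k^2$, and so with $h$ and $k$.

If $\theta'=1$, write $(h+\mathrm ik)\Phi=h_1+\mathrm ik_1$ with $h_1,k_1$ Hermitian. Then
$$\operatorname{tr}\Phi\Lambda=2\operatorname{tr}\big(h_1[\Theta_1,h]+k_1[\Theta_2,k]\big),$$
so $[h,h_1]=[k,k_1]=0$. The matrix $(h+\mathrm ik)\Phi(h-\mathrm ik)$ is Hermitian, which gives $k_1h+hk_1=h_1k+kh_1$.

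The matrices $\Phi_1=h^{-1}h_1$ and $\Phi_2=k^{-1}k_1$ are Hermitian and commute with $h$ and $k$ respectively. Their difference $\Psi$ satisfies $h\Psi k+k\Psi h=0$. Multiplying by $\Psi$ and taking traces gives $\|h^{1/2}\Psi k^{1/2}\|^2=0$. So $\Phi_1=\Phi_2\in\mathcal C$. Finally, $(h+\mathrm ik)\Phi=(h+\mathrm ik)\Phi_1$ and $h+\mathrm ik$ is invertible, so $\Phi=\Phi_1$. ∎

Thus, when the dual numbers $\alpha_j,\beta_j$ have positive standard parts, the possible squared singular values of $H+\mathrm iK$ are exactly the possible eigenvalues of a sum of dual complex Hermitian matrices with eigenvalues $\alpha^2$ and $\beta^2$.

For complex or dual complex $H,K$, the matrix $\begin{bmatrix}H&K\\K&-H\end{bmatrix}$ is unitarily similar to $\begin{bmatrix}O&A^*\\A&O\end{bmatrix}$. Its eigenvalues are therefore $\pm\sigma_j(A)$. This block matrix also makes sense for dual quaternion pairs.

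**Theorem 6.3.** *Let $H,K\in\mathbb{DQ}^{n\times n}$ be positive semidefinite Hermitian matrices with nonincreasing eigenvalue lists $\alpha,\beta$. Let $\sigma_1\ge\dots\ge\sigma_n$ be the $n$ largest eigenvalues of $\begin{bmatrix}H&K\\K&-H\end{bmatrix}$. Then (9) holds in the total order of dual numbers.*

*Proof.* First let $H,K$ be quaternion matrices, and put $B=\chi(H)+\mathrm i\chi(K)$. By the preceding remark, the singular values of $x\chi(H)+\mathrm iy\chi(K)$ and their negatives are the eigenvalues of the complex adjoint of a Hermitian matrix. So these singular values occur in pairs. Halving the power sums in the proof of Proposition 3.2 gives $q\in\mathcal F_n$ with $q^2=p_B$.

By Theorem 5.1, $q$ is hyperbolic. Its roots at $(1,0),(0,1),(1,1)$ are $\alpha^2,\beta^2,\sigma^2$. Theorems 2.3 and 2.2 give (9).

In the dual case, apply this to the matrices $H(t),K(t)$ of Proposition 2.1. If $d_{\rm st}+d_{\rm I}\epsilon$ is the right side minus the left side of an inequality in (9), then $d_{\rm st}+td_{\rm I}+O(t^2)\ge0$ for small $t>0$. Hence $d_{\rm st}+d_{\rm I}\epsilon\ge0$. The equality follows in the same way. ∎

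Among the consequences of (9) is $\sigma_k^2\ge\alpha_k^2+\beta_n^2$, a Fan–Hoffman type bound in which both parts appear. Our last result needs no semidefiniteness.

**Theorem 6.4.** *There is a proper real algebraic subset $\Sigma\subset\mathbb Q^{n\times n}$ with the following property. If $A\in\mathbb{DQ}^{n\times n}$ and $A_{\rm st}\notin\Sigma$, then the conclusion of Theorem 4.3 holds, for dual singular values and dual eigenvalues, with a dual complex matrix $B$ of order $n$.*

*Proof.* By the semialgebraic Sard theorem, the critical values of $B\mapsto p_B$ on $\mathbb C^{n\times n}$ lie in a proper algebraic subset of $\mathcal F_n$. Add the nonregular forms to this subset, and let $\Sigma$ be its preimage in $\mathbb Q^{n\times n}$. The admissible forms have nonempty interior by the proof of Lemma 3.3, so $\Sigma$ is proper by Theorem 4.2.

Let $A_{\rm st}\notin\Sigma$, and choose $B_{\rm st}$ by Theorem 4.3. The differential at $B_{\rm st}$ is onto, so there is a complex $B_{\rm I}$ with
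$$p_{B_{\rm st}+tB_{\rm I}}=p_{A_{\rm st}+tA_{\rm I}}+O(t^2).$$
At $t=0$, the roots at each nonzero $(x^2,y^2)$ are simple and positive. Hence the roots of the two forms, and their square roots, agree to first order in $t$. The eigenvalues of the Hermitian parts are nonzero and agree at $t=0$, so they also agree to first order. Proposition 2.1 completes the proof. ∎

## 7 Conclusion

We determined the possible singular values of a complex matrix whose Cartesian parts are positive semidefinite with given eigenvalues, and proved a Pythagorean identity for such matrices that persists over the dual complex numbers. For arbitrary square complex and quaternion matrices, we characterized the Cartesian forms, found the sign rule for regular forms, and showed that quaternion entries give no new possibilities.

Two questions remain. For indefinite parts, it would be useful to decide efficiently whether the form in Corollary 4.4 exists. It is also not known to us whether the exceptional set in Theorem 6.4 can be removed.
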